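# Condorcet-Consistent Strategyproof Voting under Correlated Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern, Li and Procaccia showed that plurality is strategyproof for Bayesian voters whose beliefs come from the *Mallows*, *Plackett-Luce* or *Thurstone-Mosteller* models, and left open whether rules with better normative properties can match it. We study this question for Condorcet consistency. In large electorates of even size, *every* Condorcet-consistent rule becomes strictly strategyproof once it breaks two-way ties by a simple lottery. This holds for any number of candidates and for a nonparametric class of beliefs containing all three models, and the lottery does not depend on the belief. With an odd number of voters, the same holds if a one-vote margin counts as a tie. That concession is necessary in general, but not for Mallows beliefs. All of these rules can be made deterministic. We also show that the required number of voters must depend on the belief. At any fixed large size, a Pareto efficient rule that is strategyproof for the whole class sometimes rejects a Condorcet winner who leads every rival by $\Omega(\sqrt n)$ votes.

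## 1 Introduction

Condorcet's principle says that a candidate who beats every rival by a majority should be elected. With three or more candidates it is incompatible with strategyproofness, even for randomized rules [5]. Strategyproofness, however, protects against voters who know all the other ballots. *Ordinal Bayesian incentive compatibility (OBIC)* [9] asks only that honesty be optimal in expectation.

Halpern, Li and Procaccia [6] studied OBIC for voters who regard ballots as noisy copies of a ground truth. They proved that plurality is OBIC under three classic noise models. With three candidates, they showed that the other scoring rules fail in large electorates for a wide range of Mallows beliefs, and they found by computation that Copeland and maximin usually fail too. They left open whether another reasonable rule can do as well as plurality while meeting further desiderata. Condorcet consistency is the most prominent desideratum that plurality lacks.

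**Our contributions.** We show that the answer depends on whether the belief or the number of voters $n$ is fixed first.

When the belief is fixed and $n$ is large, Condorcet consistency is compatible with OBIC. We introduce a tie-breaking lottery in which a random voter decides the tie, provided her ballot passes a spot check against the majority.

- This lottery makes every Condorcet-consistent rule strictly OBIC under every *monotone* belief, a class that contains the three models. Condorcet consistency is kept exactly for even $n$, and up to one-vote margins for odd $n$ (Theorem 1).
- Under Mallows beliefs, a version of maximin is strictly OBIC and exactly Condorcet consistent for both parities (Theorem 2).
- Randomization is not needed for either result (Theorem 3).

When $n$ is fixed and all beliefs must be handled at once, as plurality does, we prove two impossibility theorems for Pareto efficient rules, including randomized and non-anonymous ones.

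- For every odd $n\ge3$, no Condorcet-consistent rule is OBIC for all Thurstone-Mosteller beliefs (Theorem 4). The same argument shows that the one-vote exception in Theorem 1 cannot be removed.
- For every large $n$, OBIC for all monotone beliefs is incompatible even with an approximate form of Condorcet consistency (Theorem 5).

**Related work.** The closest work is [6], whose framework we adopt. Majumdar and Sen [9] showed that OBIC forces dictatorship for generic independent beliefs. Bhargava et al. [1] obtained positive results under top-set correlation, including a characterization of the rules that are OBIC near *some* such belief. Mandal and Parkes [10] showed that opportunities to manipulate scoring rules are exponentially rare under positively correlated beliefs. This does not give OBIC, because the chance that a vote matters at all is also exponentially small.

Leung et al. [8], building on Birrell and Pass [2], obtain exact incentive compatibility in large electorates for coarse beliefs and utilities by occasionally running a punishing rule. We borrow their idea of overwhelming rare manipulations with a small strict incentive. Their mixture gives up exact Pareto efficiency, and it is unavailable when a Condorcet winner must be elected with certainty. Using correlation to reward honesty goes back to Crémer and McLean [4]. Chen et al. [3] show that *payments* for pairwise agreement elicit rankings truthfully under essentially our class of models. Our lottery pays for agreement with tie-breaking power.

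## 2 Model

**Rules.** There are $n$ voters and $m\ge3$ candidates. A profile $\boldsymbol\sigma$ lists a ranking $\sigma_i$ for each voter. The *margin* $M_{xy}$ is the number of ballots ranking $x$ above $y$ minus the number ranking $y$ above $x$. A *Condorcet winner* has a positive margin over every other candidate.

A rule $f$ maps profiles to lotteries over candidates, and $f_x(\boldsymbol\sigma)$ is the probability of electing $x$. The rule is *Condorcet consistent* if it elects a Condorcet winner with probability one whenever there is one. It is *Pareto efficient* if it never elects a candidate whom all voters rank below the same rival. It is *anonymous* (*neutral*) if it treats voters (candidates) symmetrically. *Maximin* picks uniformly among the candidates $x$ maximizing $\min_{y\neq x}M_{xy}$.

**Beliefs.** A *noise model* assigns to each ground truth ranking $\tau$ a distribution $p_\tau$ over rankings, and is invariant under renaming candidates. Let $\sigma^{xy}$ be $\sigma$ with $x$ and $y$ exchanged. The model is *monotone* if $p_\tau$ has full support and

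$$p_\tau(\sigma)>p_\tau(\sigma^{xy})\quad\text{whenever $\sigma$ and $\tau$ order $x,y$ the same way.}\tag{1}$$

This is a standard condition [3, 7]. The Mallows model has $p_\tau(\sigma)\propto\varphi^{d(\sigma,\tau)}$, where $0<\varphi<1$ and $d$ is the Kendall tau distance. It is monotone because the exchange in (1) increases $d$. The Thurstone-Mosteller and Plackett-Luce models rank candidates by distinct means plus i.i.d. standard normal or Gumbel noise. They are monotone because these densities are strictly log-concave [3, Example 2.6].

A voter with ranking $\sigma$ believes that $\tau$ has some distribution $\pi$ and that, given $\tau$, the list $\omega$ of the other $n-1$ ballots is i.i.d. from $p_\tau$. As in [6], she is *confident* if $\pi$ is the point mass at $\sigma$. She is *unconfident* if $\pi(\tau)=p_\tau(\sigma)$, her posterior from a uniform prior. A *monotone belief* is a belief of either kind derived from a monotone model.

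A *top set* of $\sigma$ consists of its first $k$ candidates, for some $1\le k<m$. A rule is *OBIC* if, for every voter, every ranking $\sigma$ and every top set $B$ of $\sigma$, reporting $\sigma$ maximizes the probability she assigns to a winner in $B$. It is *strictly OBIC* if $\sigma$ is always the unique maximizer. The proof in [6] that plurality is OBIC applies to all monotone beliefs and all $n$.

## 3 Condorcet Rules Can Be Made OBIC

Call a pair $\{x,y\}$ a *close call* if $|M_{xy}|\le1$ and at least one of its members has margin at least $2$ over every candidate outside the pair. Call it a *dead heat* if both members do.

A profile has at most one close call. Indeed, such a leading member determines its partner, and two distinct leading members have margins at least $-1$ against each other, so they are partners.

Let $\eta=1/n^2$. The **spot-check lottery** on a close call $\{x,y\}$ works as follows.

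1. Draw a voter $j$ and a pair of candidates $\{u,v\}\neq\{x,y\}$, uniformly and independently.
2. If a strict majority orders $u,v$ as $j$ does, elect whichever of $x,y$ she ranks higher.
3. Otherwise, with probability $1-\eta$ toss a fair coin between $x$ and $y$. With probability $\eta$, elect the top choice of a freshly drawn uniform voter.

For a Condorcet-consistent rule $f$, let $f^+$ run this lottery at dead heats and agree with $f$ elsewhere. For even $n$ a dead heat is an exact tie, so $f^+$ is Condorcet consistent. For odd $n$, it elects every Condorcet winner that has no margin equal to $1$.

Let $\text{maximin}^*$ equal $\text{maximin}^+$ for even $n$. For odd $n$, it runs the lottery when there is a close call *and no Condorcet winner*, and agrees with maximin elsewhere. It is Condorcet consistent for every $n$.

Both modifications preserve anonymity and neutrality. For $n\ge2$ they also preserve Pareto efficiency. To see this, let $x$ be a leading member of the close call. Then $x$ is undominated and does not dominate $y$. If a third candidate $z$ dominated $y$, we would have $M_{zx}\ge M_{yx}\ge-1$, a contradiction.

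We analyze two settings together. Let $a,b,c$ be the first three candidates of the ground truth $\tau$. Each setting has a rule $h$, a *rival* $r$ of $a$, and an event $W$ about the full profile.

| Setting | Rule $h$ | Model | $r$ | $W$ |
|---|---|---|---|---|
| I | $f^+$, any $n$ | monotone | $b$ | $-1\le M_{ab}\le1$ |
| II | $\text{maximin}^*$, odd $n$ | Mallows | $c$ | $M_{ac}=-1$ |

Asymptotic notation refers to $n\to\infty$ with $m$ and the model fixed. For $x\succ_\tau y$, let $p_{xy}$ be the probability that a ballot ranks $x$ above $y$, and put

$$\rho_{xy}=2\sqrt{p_{xy}p_{yx}},\qquad q^{xy}=\tfrac12\,p_\tau(\cdot\mid x\succ y)+\tfrac12\,p_\tau(\cdot\mid y\succ x).$$

The distribution $q^{xy}$ describes the electorate when $x$ and $y$ are nearly tied.

**Lemma 1.** *Fix a monotone model, a ground truth $\tau$, and $x\succ_\tau y$.*

*(a) $p_{xy}>1/2$, and $\rho_{xz}<\rho_{xy}$ whenever $y\succ_\tau z$.*

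*(b) Let $u\succ_\tau v$. Then $q^{xy}(u\succ v)>1/2$ if $u,v\notin\{x,y\}$, or if $u\in\{x,y\}$ and $y\succ_\tau v$.*

*(c) For a fixed integer $d\equiv n-1\pmod 2$,*
$$\mathbb P_\tau[M_{xy}(\omega)=d]\sim\sqrt{2/(\pi n)}\;\rho_{xy}^{\,n-1}(p_{xy}/p_{yx})^{d/2}.$$
*If $\mathbb Q$ draws the ballots in $\omega$ i.i.d. from $q^{xy}$, then uniformly over events $E$,*
$$\mathbb P_\tau[E\text{ and }M_{xy}(\omega)\le2]=O(\rho_{xy}^n)\,\mathbb Q[E].$$

The proof is in Appendix A. Part (b) explains the spot check: when the top two candidates tie, the majority still orders every other pair correctly with high probability. The lottery therefore checks ballots against the ground truth.

Let $K=\binom m2-1$, and let $\alpha_\tau(\sigma)$ be the fraction of the $K$ pairs other than $\{a,r\}$ on which $\sigma$ agrees with $\tau$. Let $T$ be the lottery on $\{a,r\}$ with the majority replaced by $\tau$ in step 2. It gives a set $B$ the probability

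$$T(B)=\frac1n\sum_j\Big[\alpha_\tau(\sigma_j)\mathbf 1[s_j\in B]+(1-\alpha_\tau(\sigma_j))\Big((1-\eta)\frac{|B\cap\{a,r\}|}2+\eta\,t_B\Big)\Big].\tag{2}$$

Here $s_j$ is the member of $\{a,r\}$ that ballot $j$ ranks higher, and $t_B$ is the fraction of ballots whose top choice is in $B$.

Let $\mathrm{Maj}$ be majority rule between $a$ and $b$, with a fair coin at a tie. Let $D$ be $\mathrm{Maj}$ in Setting I and the point mass at $a$ in Setting II. Define the (possibly signed) lottery

$$g_\tau=\mathrm{Maj}+\mathbf 1_W\,(T-D).$$

Finally, write $\rho=\rho_{ar}$ and $w=\rho^n/\sqrt n$.

**Lemma 2.** *In both settings there is $\lambda<\rho$ such that, outside a set of $\omega$ of $\mathbb P_\tau$-probability $O(\lambda^n)$, the rule $h$ coincides with $g_\tau$ whatever the remaining voter reports.*

The proof is in Appendix B. It remains to show that the incentives under $g_\tau$ are larger than this error. Fix a true ranking $\sigma$, a top set $B$ of $\sigma$, and a report $\sigma'\ne\sigma$. Let

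$$\Delta_\tau=\mathbb E_\tau\big[g_\tau(\sigma,\omega)(B)-g_\tau(\sigma',\omega)(B)\big].$$

**Lemma 3.** *In both settings, for confident and unconfident voters, $\sum_\tau\pi(\tau)\Delta_\tau\geq\Omega(w/n^3)$.*

*Proof.* Let $w_\tau(s)$ be the probability of $W$ when the voter reports $s$. It depends only on whether $s$ ranks $a$ above $r$. By Lemma 1(c), both of its values are $\Theta(w)$, and

$$\frac{w_\tau(s')}{w_\tau(s)}\to\frac{p_{ar}}{p_{ra}}>1\qquad\text{if }a\succ_s r\text{ and }r\succ_{s'}a.\tag{3}$$

Put $w_0=\rho_{ab}^n/\sqrt n$. Then $w=w_0$ in Setting I, and $w=o(w_0)$ in Setting II by Lemma 1(a).

Say that $B$ *splits* a pair if it contains exactly one member. Say that $\sigma'$ *betrays* a split pair if it ranks the member outside $B$ higher. We first estimate $\Delta_\tau$ for each $\tau$.

*Suppose $\sigma'$ betrays $\{a,b\}$.* We claim that

$$\Delta_\tau\ge\Omega(w_0).\tag{4}$$

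In Setting II, the term $\mathrm{Maj}$ contributes $\mathbb P_\tau[M_{ab}(\omega)=0]=\Theta(w_0)$ and the other term contributes $O(w)$.

In Setting I, setting $\eta=0$ changes $\Delta_\tau$ by $O(\eta w)$, so we may do so. Write $\{a,b\}=\{x,y\}$ with $x\in B$. Then $g_\tau(B)$ is $1$ if $M_{xy}\ge2$ and $0$ if $M_{xy}\le-2$. On $W$ it equals

$$\frac12+\frac1{2n}\Big(\sum_{j:s_j=x}\alpha_\tau(\sigma_j)-\sum_{j:s_j=y}\alpha_\tau(\sigma_j)\Big),$$

which lies in $[1/5,4/5]$ for $n\ge5$. The misreport lowers $M_{xy}$ by $2$ and moves the voter from the first sum to the second. So it never raises $g_\tau(B)$. It lowers $g_\tau(B)$ by at least $1/5$ when exactly one of the two profiles is in $W$, which has probability $\Theta(w)$. This proves (4).

*Suppose $\sigma'$ does not betray $\{a,b\}$.* Then $\mathrm{Maj}(B)$ is the same under both reports. If $B$ does not split $\{a,r\}$, then $T(B)-D(B)=O(\eta)$. If the two reports order $a,r$ alike, then $W$ and $D$ are unchanged, and up to $O(\eta)$ only the voter's own term in (2) changes. Hence

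$$\Delta_\tau=\begin{cases}O(\eta w)&\text{if $\{a,r\}$ is not split},\\[2pt] w_\tau(\sigma)\dfrac{\alpha_\tau(\sigma)-\alpha_\tau(\sigma')}{2n}+O(\eta w)&\text{if it is split but not betrayed},\\[4pt] O(w)&\text{if it is betrayed (Setting II only).}\end{cases}\tag{5}$$

In all three cases $\Delta_\tau=o(w_0)$.

**Unconfident voters.** If $\sigma'$ betrays some pair, that pair occupies the first two positions of $\tau$ with positive probability. Then (4) and (5) give a total of $\Omega(w_0)$.

Otherwise, let $I$ be the nonempty set of pairs $(u,v)$ with $u\succ_\sigma v$ and $v\succ_{\sigma'}u$. None of them is split. Let $\mathcal S$ be the set of $\tau$ for which $\{a,r\}$ is split. Put $e_\tau(u,v)=1$ if $u\succ_\tau v$, and $-1$ otherwise. By (5),

$$\sum_\tau\pi(\tau)\Delta_\tau=\frac1{2nK}\sum_{(u,v)\in I}\ \sum_{\tau\in\mathcal S}\pi(\tau)\,w_\tau(\sigma)\,e_\tau(u,v)+O(\eta w).$$

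Exchanging $u$ and $v$ in $\tau$ does not change which positions hold members of $B$. It therefore preserves $\mathcal S$ and, on $\mathcal S$, the value $w_\tau(\sigma)$. So the inner sum equals

$$\sum_{\tau\in\mathcal S:\ u\succ_\tau v}\big(\pi(\tau)-\pi(\tau^{uv})\big)\,w_\tau(\sigma).$$

This sum is nonempty, and $\pi(\tau)-\pi(\tau^{uv})=p_\tau(\sigma)-p_\tau(\sigma^{uv})>0$ by (1). The total is thus at least $\Omega(w/n)-O(w/n^2)$.

**Confident voters.** Now $\tau=\sigma$, so $a\in B$ and $\alpha_\tau(\sigma)=1$. By (4), we may assume that $\{a,b\}$ is not betrayed. If $a\succ_{\sigma'}r$, then $\alpha_\tau(\sigma')\le1-1/K$. If in addition $r\notin B$, then (5) gives $\Delta_\tau\ge\Omega(w/n)$.

In the remaining cases $D(B)=1$. Writing $L(s)=\mathbb E_\tau[1-T(B)\mid W]$ for the report $s$, we have

$$\Delta_\tau=w_\tau(\sigma')L(\sigma')-w_\tau(\sigma)L(\sigma).$$

When $r\in B$, equation (2) gives $1-T(B)=\eta(1-\bar\alpha)(1-t_B)$, where $\bar\alpha$ is the average of the $\alpha_\tau(\sigma_j)$.

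Conditional on $W$, the empirical distribution of the ballots converges in probability to $q^{ar}$. This is because $n/2+O(1)$ ballots rank $a$ above $r$, and given which ones do, the other voters' ballots are independent draws from the two conditional laws. Since $q^{ar}$ has full support, $L(s)$ tends to a positive limit if $r\notin B$, and $L(s)/\eta$ does so if $r\in B$. The limit does not depend on $s$. If $r\succ_{\sigma'}a$, then (3) now gives $\Delta_\tau\ge\Omega(\eta w)$.

The last case is $a\succ_{\sigma'}r$ and $r\in B$. The misreport leaves $W$ unchanged, lowers $\bar\alpha$ by at least $1/(nK)$, and does not raise $t_B$. Therefore

$$\Delta_\tau\ge\frac{\eta}{nK}\,\mathbb E_\tau[\mathbf 1_W(1-t_B)]=\Omega(w/n^3),$$

where the expectation uses the truthful report. $\square$

Since $\lambda^n=o(w/n^3)$ and there are finitely many triples $(\sigma,\sigma',B)$, Lemmas 2 and 3 give our two main positive results.

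**Theorem 1.** *Let $m\ge3$ and let $f$ be any Condorcet-consistent rule. For every monotone belief, confident or unconfident, $f^+$ is strictly OBIC for all sufficiently large $n$.*

**Theorem 2.** *For every $m\ge3$, the rule $\text{maximin}^*$ is anonymous, neutral, Pareto efficient and Condorcet consistent. For every $\varphi\in(0,1)$, it is strictly OBIC under confident and unconfident Mallows beliefs for all sufficiently large $n$.*

In Theorem 1 the threshold on $n$ depends on $m$ and the belief, but not on $f$. Appendix C shows that the lottery can be removed.

**Theorem 3.** *For each rule $h$ in Theorems 1 and 2 there is a deterministic rule, independent of the belief, that always selects from the support of $h$ and satisfies the same OBIC guarantee. It can be chosen neutral if $h$ is neutral.*

The deterministic rule inherits the Condorcet and Pareto guarantees of $h$, but it need not be anonymous.

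## 4 No Condorcet Rule Is OBIC for All Beliefs

We now show that neither the one-vote exception nor the dependence of the threshold on the belief can be removed from Theorem 1.

**Theorem 4.** *(a) Let $n\ge3$ be odd and $m\ge3$. No Pareto efficient, Condorcet-consistent rule is OBIC for all confident Thurstone-Mosteller beliefs. For $m=3$, Pareto efficiency is not needed.*

*(b) For $m=3$ there is a single confident monotone belief under which no Condorcet-consistent rule is OBIC for any odd $n\ge3$.*

*Proof.* Let $m=3$, and suppose $f$ is Condorcet consistent and OBIC for the confident belief of some model. Let $\boldsymbol\sigma^\circ$ consist of the ballots $bac$, $acb$ and $cba$, each used $\lfloor n/3\rfloor$ or $\lceil n/3\rceil$ times. This profile has no Condorcet winner. Its set of ballots is invariant under cyclic renaming, so we may assume $f_a(\boldsymbol\sigma^\circ)\ge1/3$.

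Write $p=p_{abc}$ and $\theta=p(acb)/p(abc)$. Let $P$ be the law of $n$ i.i.d. ballots from $p$, and let $N_s$ count the ballots equal to $s$. Put $e=f_a-\mathbf 1[a\text{ is the Condorcet winner}]$. Then $0\le e\le1$, and $e$ vanishes whenever a Condorcet winner exists.

Changing a ballot from $abc$ to $acb$ does not affect whether $a$ is the Condorcet winner. So OBIC with $B=\{a\}$ gives $\mathbb E[e(abc,\omega)]\ge\mathbb E[e(acb,\omega)]$ for each voter. Summing over voters and multiplying by $p(acb)$ yields

$$\sum_{\boldsymbol\sigma}P(\boldsymbol\sigma)\,e(\boldsymbol\sigma)\,(\theta N_{abc}-N_{acb})\ge0.$$

The term of $\boldsymbol\sigma^\circ$ is at most $-P(\boldsymbol\sigma^\circ)/3$.

A positive term has $N_{acb}<\theta n$ and no Condorcet winner. Since $n$ is odd, $c$ then beats $a$ or $b$. Every ballot other than $acb$ that ranks $c$ above $b$ also ranks $c$ above $a$. Hence at least $k=\lceil(n+1)/2-\theta n\rceil$ ballots rank $c$ above $a$. It follows that

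$$P(\boldsymbol\sigma^\circ)\le3\,\theta n\,2^n\,p_{ca}^{\,k}.\tag{6}$$

(a) Take means $(t,0,-t)$, put $\varepsilon=\exp(-t^2/4)$, and let $t\to\infty$. The squared distance from the mean vector to the cone of the ranking $acb$, or of $bac$, is $t^2/2$. The squared distance to the cone of $cba$, or to the half-space where $c$ is above $a$, is $2t^2$. Gaussian tail asymptotics give $p(abc)\to1$ and

$$p(acb),\ p(bac)=\varepsilon^{1+o(1)},\qquad p(cba),\ p_{ca}=\varepsilon^{4+o(1)}.$$

For large $t$ we have $k=(n+1)/2$, so the right side of (6) is $\varepsilon^{2n+3+o(1)}$. The profile $\boldsymbol\sigma^\circ$ has $j\le(n+2)/3$ ballots $cba$, so the left side is $\varepsilon^{n+3j+o(1)}\ge\varepsilon^{2n+2+o(1)}$. This is a contradiction.

For $m>3$, restrict the rule to profiles in which all voters rank the other candidates last, in one fixed order. By Pareto efficiency, this gives a Condorcet-consistent rule on $\{a,b,c\}$. Give the other candidates the means $-L,-2L,\dots$ and let $L\to\infty$. The OBIC inequalities pass to the limit, which contradicts the case $m=3$.

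(b) Give the rankings $abc,acb,bac,bca,cab,cba$ probabilities proportional to $1,\frac1{20},\frac1{20},2\delta,2\delta,\delta$. For small $\delta$ this model is monotone, and

$$\theta=\tfrac1{20},\qquad p_{ca}\le5\delta,\qquad P(\boldsymbol\sigma^\circ)\ge40^{-n}\delta^{(n+2)/3}.$$

For $n\ge3$ we have $k-(n+2)/3\ge(n-1)/6-n/20\ge n/20$. So (6) implies $1\le3n\cdot400^n\delta^{n/20}$, which fails for every $n$ once $\delta<1200^{-20}$. $\square$

Theorem 4 relies on one-vote margins and on Condorcet consistency holding exactly. For the whole monotone class, there is an obstruction that depends on neither and holds for both parities.

**Theorem 5.** *There are constants $\kappa>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $m\ge3$. If a Pareto efficient rule is OBIC for all confident monotone beliefs, then at some profile a Condorcet winner whose margins are all at least $\kappa\sqrt n$ loses with probability at least $\kappa$.*

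*For $m=3$, Pareto efficiency is not needed. Moreover, on a uniformly random profile, the probability that a Condorcet winner exists and loses is at least $\kappa$.*

The proof, in Appendix D, combines two incentive constraints at nearly uniform beliefs. However a rule resolves majority cycles, it can satisfy both only by rejecting Condorcet winners a constant fraction of the time.

## 5 Discussion

For a given belief and a large electorate, incentives do not favor plurality over Condorcet rules, since tie-breaking alone can make the latter strictly OBIC. What distinguishes plurality is that it works for all beliefs at every size, and Theorems 4 and 5 show that this comes at the cost of Condorcet's principle.

Three questions remain open. First, we do not know whether exact Condorcet consistency is achievable for large odd $n$ under every fixed Plackett-Luce or Thurstone-Mosteller belief. Second, Theorem 5 uses models outside the three classic families, so for even $n$ a Condorcet-consistent rule might still be OBIC for all of their parameters at once. Third, we do not know whether $\sqrt n$ is the right order in Theorem 5.

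The incentives we construct are exponentially small in $n$, as are plurality's under the same beliefs. Our results establish that honest voting is an exact equilibrium, and do not address how strongly voters would respond to it.

## References

[1] M. Bhargava, D. Majumdar, and A. Sen. Incentive-compatible voting rules with positively correlated beliefs. *Theoretical Economics*, 10:867–885, 2015.

[2] E. Birrell and R. Pass. Approximately strategy-proof voting. *IJCAI*, 2011.

[3] Y. Chen, S. Feng, G. Schoenebeck, and F.-Y. Yu. Information elicitation by ordinal agreement. arXiv:2611.08366, 2026.

[4] J. Crémer and R. P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56, 1988.

[5] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45, 1977.

[6] D. Halpern, R. Li, and A. D. Procaccia. Strategyproof voting under correlated beliefs. *NeurIPS*, 2023.

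[7] M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*, 5, 1977.

[8] S. Leung, E. Lui, and R. Pass. Voting with coarse beliefs. arXiv:1405.5827, 2014.

[9] D. Majumdar and A. Sen. Ordinally Bayesian incentive compatible voting rules. *Econometrica*, 72:523–540, 2004.

[10] D. Mandal and D. C. Parkes. Correlated voting. *IJCAI*, 2016.

# Appendix

## A Proof of Lemma 1

Write $[xyz]$ for the $p_\tau$-probability that a ballot has $x\succ y\succ z$. Summing (1) shows that these marginals satisfy (1) as well.

(a) Exchanging $x,y$ gives $p_{xy}>1/2$. If $y\succ_\tau z$, exchanging $y,z$ gives $p_{xz}-p_{xy}=[yxz]-[zxy]>0$. Hence $\rho_{xz}<\rho_{xy}$.

(b) If $u,v\notin\{x,y\}$, exchanging them preserves the order of $x,y$. So (1) gives the claim under each of the two conditional laws.

Now let $y\succ_\tau v$. By (1),

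$$[xyv]>[xvy]>[vxy]\qquad\text{and}\qquad[yxv]>[yvx]>[vyx].$$

Given either order of $x,y$, the higher of the two is therefore above $v$ with probability more than $2/3$, and the lower with probability more than $1/3$. Under $q^{xy}$, each of $x,y$ is the higher one half of the time, and the claim follows.

(c) The likelihood ratio of $\mathbb P_\tau$ to $\mathbb Q$ at $\omega$ is $\rho_{xy}^{\,n-1}(p_{xy}/p_{yx})^{M_{xy}(\omega)/2}$. This gives the second claim. The first follows from Stirling's formula, because under $\mathbb Q$ the margin is a sum of $n-1$ independent fair signs. $\square$

## B Proof of Lemma 2

Write $M'_{xy}=M_{xy}(\omega)$. The margin $M_{xy}$ in the full profile differs from it by one.

**Setting I.** Suppose $M'_{az}\ge3$ for all $z\ne a$. Then $a$ is the Condorcet winner, there is no dead heat, and both $h$ and $g_\tau$ elect $a$.

Suppose instead that $M'_{uv}\ge3$ for all $u\succ_\tau v$ with $(u,v)\neq(a,b)$. On $W$, the pair $\{a,b\}$ is a dead heat and the majority agrees with $\tau$ on all other pairs, so $h=T=g_\tau$. Off $W$, there is no dead heat and the majority winner between $a$ and $b$ is the Condorcet winner, so $h=\mathrm{Maj}=g_\tau$.

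If neither condition holds, one of two events occurs.

- $M'_{az}\le2$ for some $z\notin\{a,b\}$. This has probability $O(\rho_{az}^n)$, and $\rho_{az}<\rho$.
- $M'_{ab}\le2$ and the second condition fails. By Lemma 1(b), Lemma 1(c) and Hoeffding's inequality, this has probability $\rho^ne^{-\Omega(n)}$.

**Setting II.** Permuting $a,b,c$ among their positions in a ballot does not change the number of inversions involving other candidates. Hence $[abc],[acb],[bac],[bca],[cab],[cba]$ equal $1,\varphi,\varphi,\varphi^2,\varphi^2,\varphi^3$ divided by $Z=1+2\varphi+2\varphi^2+\varphi^3$. In particular,

$$q^{ac}(a\succ b)=q^{ac}(b\succ c)=\frac12\Big(\frac{1+\varphi}{1+2\varphi}+\frac1{2+\varphi}\Big)>\frac12\Big(\frac23+\frac13\Big)=\frac12.$$

Together with Lemma 1(b), this lets us fix $\gamma>0$ such that $q^{ac}(u\succ v)>1/2+\gamma$ for all $u\succ_\tau v$ with $(u,v)\ne(a,c)$. Let $G$ be the event that $M'_{uv}\ge2\gamma n$ for all these pairs and $|M'_{ac}|\le\gamma n$.

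For large $n$ we have $h=g_\tau$ on $G$. There, $\mathrm{Maj}$ elects $a$, and there are three cases.

- If $M_{ac}>0$, then $a$ is the Condorcet winner.
- If $M_{ac}=-1$, then $\{a,c\}$ is a close call, there is no Condorcet winner, and $h=T$.
- If $M_{ac}\le-3$, there is no close call. Maximin elects $a$, whose only defeat has size at most $\gamma n+1$, while everyone else has a defeat of size at least $2\gamma n-1$.

Now consider three exceptional events.

1. $M'_{az}\le2$ for some $z\notin\{a,b,c\}$.
2. $M'_{ac}\le2$ and $G$ fails.
3. $M'_{ab}\le2$ and $M'_{bz}\le2$ for some $z\notin\{a,b\}$.

If $G$ fails and none of these occurs, then $M'_{az}\ge3$ for all $z\notin\{a,b\}$, and the majority winner between $a$ and $b$ is the Condorcet winner. So $W$ fails and $h=\mathrm{Maj}=g_\tau$.

Events 1 and 2 have probability $\rho^ne^{-\Omega(n)}$, as in Setting I.

For event 3, fix $z$ and let $X$ be the number of ballots in $\omega$ with $a\succ b\succ z$ minus the number with $z\succ b\succ a$. Then $2X=M'_{ab}+M'_{bz}$, so the event forces $X\le2$. Markov's inequality applied to $s^X$, where $s=\sqrt{[zba]/[abz]}<1$, bounds its probability by

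$$s^{-2}\Big(1-\big(\sqrt{[abz]}-\sqrt{[zba]}\big)^2\Big)^{n-1}.$$

The base is largest at $z=c$. Indeed, for $z\ne c$, exchanging $c$ and $z$ gives

$$[abz]-[abc]=p_\tau(a\succ b,\ c\succ b\succ z)-p_\tau(a\succ b,\ z\succ b\succ c)\ge0,$$
$$[cba]-[zba]=p_\tau(b\succ a,\ c\succ b\succ z)-p_\tau(b\succ a,\ z\succ b\succ c)\ge0.$$

At $z=c$ the base equals $2\varphi(1+\sqrt\varphi+\varphi)/Z$, while $\rho=2\varphi\sqrt{(1+2\varphi)(2+\varphi)}/Z$. The base is strictly smaller, because

$$(1+2\varphi)(2+\varphi)-(1+\sqrt\varphi+\varphi)^2=(1+\varphi)(1-\sqrt\varphi)^2>0.\qquad\square$$

## C Proof of Theorem 3

Define $\hat h$ by sampling a winner from $h$ independently at every profile. If $h$ is neutral, sample once in each orbit under renaming of candidates and extend neutrally. This is well defined because no nontrivial renaming fixes a ballot.

A *class* $C$ consists of all profiles in which a given voter casts a given ballot and the other ballots form a given multiset. Its members lie in distinct orbits. By Hoeffding's inequality, for each candidate $x$,

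$$\Big|\sum_{\boldsymbol\sigma\in C}\big(\hat h_x(\boldsymbol\sigma)-h_x(\boldsymbol\sigma)\big)\Big|\le\sqrt{n|C|}\tag{7}$$

except with probability $2e^{-2n}$. There are polynomially many classes, so for large $n$ we can fix a sample that satisfies (7) for all $C$ and $x$. This choice does not involve the belief.

Now fix a model, a ground truth, a voter and her report. We bound the change in the probability of electing $x$ when $h$ is replaced by $\hat h$.

Consider a class with $|M_{ar}(\omega)|\le2$. All its members have the same probability $\beta$. Looking only at how each ballot orders $a$ and $r$ gives $\beta=O((\rho/2)^n)$, and Lemma 1(c) gives $|C|\beta=O(\rho^n)$. By (7), the class contributes at most

$$\beta\sqrt{n|C|}=O\big(\sqrt n\,\rho^n2^{-n/2}\big).$$

In every other class $W$ fails. There, outside the exceptional set of Lemma 2, $h$ is already deterministic and equals $\hat h$.

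The total change is therefore $n^{O(1)}\rho^n2^{-n/2}+O(\lambda^n)=o(w/n^3)$, so the advantage in Lemma 3 survives. $\square$

## D Proof of Theorem 5

Call a model *weakly monotone* if it satisfies (1) with $\ge$, with no requirement on its support. Mixing it with a Mallows model makes it monotone. By continuity, the rule is OBIC for the confident beliefs of weakly monotone models too.

For $m>3$, restrict the rule to three candidates as in Theorem 4(a). A weakly monotone model on three candidates extends to one on $m$ candidates by permuting only the first three positions of $\tau$. So it suffices to treat $m=3$.

From now on, expectations are over a uniformly random profile. Let $\mu$ be the probability that a Condorcet winner exists and loses. It suffices to bound $\mu$ below by a positive constant, because the probability that some margin is smaller than $\kappa\sqrt n$ in absolute value is $O(\kappa)+o(1)$. Averaging $f$ over renamings of candidates preserves OBIC and $\mu$, so we may assume that $f$ is neutral.

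**Two incentive constraints.** Define functions on ballots by

$$u=\mathbf 1_{abc}-\mathbf 1_{acb},\qquad v=\mathbf 1_{bac}-\mathbf 1_{cab},\qquad y=\mathbf 1_{bca}-\mathbf 1_{cba}.$$

Let $U,V,Y$ be their sums over the profile, and let $\ell_a$ count the ballots ranking $a$ last. Exchanging $b$ and $c$ in all ballots preserves $f_a$ and negates $u,v,y$.

Let $\psi(s)=1$ if $a\succ_sc$, and $-1$ otherwise. For small $\varepsilon>0$, the distribution $(1+\varepsilon\psi)/6$ is weakly monotone around $abc$. OBIC for voter $i$ with ranking $abc$, report $acb$ and $B=\{a\}$ says that

$$\mathbb E\Big[f_a\,u(\sigma_i)\prod_{j\ne i}\big(1+\varepsilon\psi(\sigma_j)\big)\Big]\ge0.$$

The constant term in $\varepsilon$ vanishes by symmetry, so the linear coefficient is nonnegative. In that coefficient, the same symmetry lets us replace $\psi$ by its odd part $(\psi(s)-\psi(s^{bc}))/2=v(s)$. Summing over $i$ and using $uv=0$ gives $\mathbb E[f_aUV]\ge0$.

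Next take $\psi=\mathbf 1_{bca}-1/6$, whose odd part is $y/2$. Now $(1+\varepsilon\psi)/6$ is weakly monotone around $bca$. OBIC for the ranking $bca$, the report $cba$ and $B=\{b,c\}$ gives, in the same way, $\mathbb E[f_a(Y^2-\ell_a)]\le0$.

Put $X_a=Y^2-2UV-\ell_a$, so that $\mathbb E[f_aX_a]\le0$. Let $C_a$ be the indicator that $a$ is the Condorcet winner. Condition on the position of $a$ in every ballot and on the full ballots that rank $a$ second. This determines $C_a$, $V$ and $\ell_a$, while $U$ has conditional mean $0$ and $Y^2$ has conditional mean $\ell_a$. Hence $\mathbb E[C_aX_a]=0$. Defining $X_b,X_c,C_b,C_c$ by cyclic renaming, we obtain

$$\sum_x\mathbb E[(f_x-C_x)X_x]\le0.\tag{8}$$

**A bound that does not depend on the winner.** Let $S=M_{ab}M_{bc}+M_{bc}M_{ca}+M_{ca}M_{ab}$. Since $M_{ab}+M_{ca}=-2V$ and $M_{bc}=U+V+Y$,

$$Y^2-2UV=(Y+V)^2+\tfrac14(M_{ab}+M_{ca})^2+(M_{ab}+M_{ca})M_{bc}\ \ge\ S.$$

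As $S$ is invariant under cyclic renaming, $X_x\ge S-\ell_x$ for every candidate $x$.

We have $\mathbb E[X_x^2]=O(n^2)$. By Cauchy-Schwarz, the profiles with a Condorcet winner therefore contribute $O(n\sqrt\mu)$ to (8) in absolute value. It follows that

$$\mathbb E\Big[\mathbf 1[\text{no Condorcet winner}]\cdot\frac{S-\max_x\ell_x}{n}\Big]\le O(\sqrt\mu).\tag{9}$$

The left side does not depend on $f$. It remains to show that it has a positive limit.

**The limit.** The vector $(M_{ab},M_{bc},M_{ca})/\sqrt n$ converges in distribution to a centered Gaussian vector $z$ with variances $1$ and covariances $-1/3$. Also $\ell_x/n\to1/3$ in probability, and $S/n$ has bounded second moment. Up to a null set in the limit, there is no Condorcet winner exactly when the three coordinates have the same sign. So the left side of (9) tends to

$$2\,\mathbb P[z>0]\cdot\Big(\mathbb E[z_1z_2+z_2z_3+z_3z_1\mid z>0]-\tfrac13\Big).$$

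Write $z$ as a linear image of a standard Gaussian vector in $\mathbb R^3$ of length $R$. Inverting the covariance matrix gives $R^2=\frac34\big(\sum_iz_i^2+(\sum_iz_i)^2\big)$. Since $\sum_iz_i$ has variance $1$, it equals $R\cos\vartheta$, where $\vartheta$ is the angle to a fixed axis. This axis corresponds to the ray $z_1=z_2=z_3>0$. Therefore

$$z_1z_2+z_2z_3+z_3z_1=R^2\big(\cos^2\vartheta-\tfrac23\big).$$

The set $\{z>0\}$ is a convex cone containing the axis, and the identity shows that $\cos\vartheta\ge\sqrt{2/3}$ on it. For a uniform direction in $\mathbb R^3$, $\cos\vartheta$ is uniform and independent of the azimuth. Given the cone and the azimuth, $\cos\vartheta$ is thus uniform on an interval $[t,1]$ with $t\ge\sqrt{2/3}$. Its second moment is $(1+t+t^2)/3>7/9$.

Finally, $R^2$ is independent of the direction and has mean $3$. The conditional expectation above thus exceeds $3(7/9-2/3)=1/3$. So the limit is positive, and (9) gives $\mu=\Omega(1)$. $\square$
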